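# Answering Join Queries When the Sampled Join Is Empty: The Sampling Threshold for Large Groups in Linear Joins (Technical Report)

Claude

*Autonomous unpublished manuscript*

| Symbol | Meaning |
|---|---|
| $k$ | number of tables |
| $V$, $V_i$ | join attributes of the query and of table $i$ |
| $n_x$ | domain size of attribute $x$ |
| $D_i$ | number of possible keys of table $i$, equal to $\prod_{x\in V_i}n_x$ |
| $d_i$ | bound on the number of rows of table $i$ with the same key |
| $m_i$ | bound on the number of rows in a page of table $i$ |
| $\theta_i$ | block sampling rate of table $i$ |
| $M_i$ | sample size $\theta_id_iD_i/m_i$ |
| $A$, $\hat A$ | exact and estimated aggregate |
| $U$ | largest possible aggregate, equal to $\prod_id_i\prod_xn_x$ |
| $e$, $g$, $p$ | relative error, minimum group size, failure probability |

Table 1. Notation

## 1 SUPPORTED JOINS AND GUARANTEES

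The report [1] gives error guarantees for groups above a chosen size, and it pushes block sampling through a join when one input is sampled. When every input is sampled, the standard estimator joins the samples and rescales the result. It loses a group as soon as no joined row of that group survives.

We show that accurate answers often remain possible at polynomially smaller rates. We also determine where they stop being possible, for joins in which any two tables share at most one attribute and for groups that reach a constant fraction of the largest possible size. The threshold holds for all domain sizes and all combinations of rates. It is tight up to constant factors when the page size is bounded.

This section describes the model, then the results, and then their relation to earlier work.

**Query Scope.** We consider the natural join of $k$ tables with nonempty attribute sets $V_i$ whose union is $V$. The join is *linear* if $|V_i\cap V_j|\le1$ whenever $i\ne j$. Linear joins may be cyclic and may have tables of any arity. They include all graph pattern queries.

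Write $\mathrm{dom}(X)=\prod_{x\in X}[n_x]$. A row of table $i$ has a key in $\mathrm{dom}(V_i)$ and a value in $[0,1]$. The aggregate $A$ sums, over the rows of the join, the product of the $k$ values. This covers `COUNT` and bounded nonnegative `SUM`s, with arbitrary single-table predicates. Let $R_i(t)\in[0,1]$ be the total value of the rows with key $t$, divided by $d_i$. For a uniform $t\in\mathrm{dom}(V)$,

$$A=U\cdot\mathbb E_t\prod_{i}R_i(t_{V_i}).$$

Each page of table $i$ is sampled independently with probability $\theta_i$. The estimator knows the parameters $n_x,d_i,m_i,\theta_i$. Within these bounds, the data and its layout in pages are arbitrary. Constants and $O(\cdot)$ depend only on the sets $V_i$.

**Error Semantics.** We ask for $\mathbb P[|\hat A-A|>\varepsilon U]\le p$. A group fixed by values of table columns is a conjunction of single-table predicates. Given $G$ candidate groups and $e<1$, take $\varepsilon=eg/U$ and replace $p$ by $p/G$. With probability at least $1-p$, every group whose aggregate is at least $g$ then gets a positive estimate with relative error at most $e$. For `COUNT`, this controls both the group error and the aggregate error of [1].

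**The Threshold.** An *incidence* is a pair $(i,x)$ with $x\in V_i$. Let $I$ be the set of incidences. They are the edges of the bipartite *incidence graph* on tables and attributes. For $q\in[0,1]^I$, define

$$r_{i,y}(q)=\max\Big\{q_{i,y},\ \prod_{j\ne i:\,y\in V_j}q_{j,y}\Big\},\qquad \Phi_M(q)_{i,x}=\min\Big\{1,\ \frac{M_i}{n_x}\prod_{y\in V_i\setminus\{x\}}r_{i,y}(q)\Big\}.\tag{1}$$

Empty products equal $1$. Call $q$ a *subsolution* if $q\le\Phi_M(q)$. The map $\Phi_M$ is monotone, so it has a greatest fixed point, which dominates every subsolution.

**Definition 1.1.** The vector $M$ is *admissible* if the greatest fixed point $q$ of $\Phi_M$ satisfies

$$n_x\prod_{i:\,x\in V_i}q_{i,x}\ge1\quad\text{for every }x\in V.$$

Informally, $q_{i,x}$ is the fraction of $x$-values whose behavior in table $i$ the sample reveals. A sampled row is informative about $x$ once its other coordinates are understood. A coordinate can be understood through further rows of the same table, or through all the other tables that contain it. These are the two terms of the maximum. The join of the samples never exploits the first.

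**Theorem 1.2.** *For every linear join there are constants $C,c>0$ such that the following hold for all $n_x,d_i,m_i,\theta_i$.*

*(a) Let $\varepsilon,p\in(0,1/2]$. If $M/\big((2/\varepsilon)^C\log(2/p)\big)$ is admissible, then some estimator satisfies $\mathbb P[|\hat A-A|>\varepsilon U]\le p$ on every database.*

*(b) If $\big(C\lceil m_i/d_i\rceil M_i\big)_{i\le k}$ is not admissible, then no estimator satisfies $\mathbb P[|\hat A-A|>cU]\le1/3$ on every database, even for `COUNT`.*

For fixed small $\varepsilon$ and $p$, the two parts match up to constants whenever $m_i=O(d_i)$. In general they differ by the factors $\lceil m_i/d_i\rceil$.

Table 2 lists examples, which we verify in Section 3.1. Its last column is the size at which the sampled join of complete tables has one row in expectation.

| Connected linear join | Threshold | Join of samples needs at least |
|---|---|---|
| incidence graph is a tree, all domains of size $n$ | $n^{1-1/k}$ | $n^{1-1/k}$ |
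| incidence graph has $\ell\ge1$ independent cycles, all domains of size $n$ | $n$ | $n^{1+(\ell-1)/k}$ |
| $h$-clique with $h\ge3$, all domains of size $n$ | $n$ | $n^{2-2/(h-1)}$ |
| complete bipartite pattern, $s\ge2$ domains of size $n$ and $t\ge2$ of size $n'\le n$ | $\max\{\sqrt{nn'},\,n^{1-1/t}\}$ | $n^{1-1/t}(n')^{1-1/s}$ |

Table 2. Common sample size $M_i$, up to constants, when $d_i=m_i=1$.

Theorem 1.2 is informative for dense joins, where $A/U$ is not too small. Section 5 adds a data-dependent upper bound for sparse data. It applies to any join in which no table's attribute set contains another's. It shows, for example, that clique counts over arbitrary $N$-row tables without duplicates can be estimated within a small fraction of their worst-case value at rate $\tilde O(N^{-1/2})$, for bounded page size.

**Earlier Work.** The weakness of joining uniform samples is classical [3]. PilotDB [2] analyzes that estimator when several tables are block-sampled, and Huang et al. [4] optimize samplers for two tables. Klusowski and Wu [5] obtain minimax rates for motif counts under vertex sampling. Khetan and Oh [6] count sampled closed walks to estimate Schatten norms. Other approaches need indexes [7] or a pass over all the data [8].

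Two special cases of the threshold are known in other language. For binary tables with equal domains, $O(n)$ samples suffice by cut-norm estimation [10] and the counting lemma [11]. The scale $\sqrt{nn'}$ is known for recovering the short side of a single long matrix [12, 13]. To our knowledge, a matching criterion for all linear joins, with unequal domains and rates, is new.

The recursion (1) has the form of density evolution for erasure codes [14]. Lemma 3.2 is a variant of the Frieze–Kannan decomposition [9]. The hard databases use the parity construction of Cai, Fürer and Immerman [15], and the parity condition of Section 4.1 also appears in Roberson's oddomorphisms [16]. Section 5 uses the dense model idea [17].

## 2 PRELIMINARIES OF POISSON SAMPLING

This section provides two tools. The first removes the page layout from the analysis. The second estimates many tree-shaped aggregates at once.

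A *Poisson sample of size $M_i$* from table $i$ contains each key $t$ an independent Poisson number of times, with mean $M_iR_i(t)/D_i$.

**Lemma 2.1.** *A block sample at rate $\theta_i$ can be converted into a Poisson sample of size $M_i$. It can therefore be converted into independent Poisson samples whose sizes sum to $M_i$.*

*Proof.* Keep each sampled page with probability $(1-\exp(-\theta_i))/\theta_i$. For each kept page, make a number of copies that is Poisson with mean $\theta_i$, conditioned to be positive. Every page of the table now has an independent Poisson number of copies with mean $\theta_i$.

In each copy, choose one of the $m_i$ row positions uniformly. If it holds a row, emit that row's key with probability equal to its value. By Poisson splitting, the counts of the keys $t$ are independent and Poisson, with means $\theta_id_iR_i(t)/m_i$. Splitting again gives the second claim. □

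A *tree pattern* is a bipartite tree on copies of tables and copies of attributes. A copy of table $i$ is adjacent only to attributes in $V_i$, and to at most one copy of each. A *match* gives every table copy a key, so that all neighbors of a copy of $x$ agree on $x$. A *filter* is a set of matches. Its *density* is the average, over all matches, of its indicator times the product of the $R_i$ over the table copies.

A set $S$ of table copies is *connected* if it is connected through shared attribute copies. With $y$ ranging over attribute copies, put

$$W(S)=\prod_{i\in S}M_i\ \prod_y n_y^{-\max\{0,\ \deg_S(y)-1\}}.$$

**Lemma 2.2.** *Let a tree pattern have at most $2k$ table copies, and let $W(S)\ge w\ge1$ for every nonempty connected $S$. Give each table copy an independent Poisson sample of size $\Lambda M_i$, where $\Lambda\ge1$. Then the densities of any fixed family of at most $4^{|V|w}$ filters can all be estimated within $\gamma$, with failure probability $O(1/(\gamma^2\Lambda))$.*

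*Proof.* For the analysis only, add hidden points to each sample, with mean $\Lambda M_i(1-R_i(t))/D_i$ at key $t$. The completed samples have uniform intensity. Let $Z$ count the tuples of points, one for each table copy, whose keys form a match. Let $\mu=\mathbb EZ$, which is known.

The function $W$ is multiplicative over connected components, so $W(S)\ge w$ for every nonempty $S$. The expected number of ordered pairs of counted tuples that share exactly the points indexed by $S$ is $\mu^2/(\Lambda^{|S|}W(S))$. Thus the expected number $\Delta$ of ordered pairs sharing a point is at most $4^k\mu^2/(\Lambda w)$. Also $\operatorname{Var}Z\le\Delta$.

For a filter, let $Z_1$ count the tuples that lie in it and have no hidden point, and let $Z_0=Z-Z_1$. Then $Z_1/\mu$ is observable, and its mean is the density.

Janson's inequality [18] concerns a count $Y$ of fully sampled sets under independent sampling. It states that $\mathbb P[Y\le\mathbb EY-s]\le\exp(-s^2/(2\Delta))$, where $\Delta$ bounds the expected number of ordered intersecting pairs of fully sampled sets, equal pairs included. It extends to Poisson samples by binomial approximation.

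Apply it to $Z_0$ and $Z_1$ for every filter with $s=\gamma\mu/2$, and apply Chebyshev's inequality to $Z$. The total failure probability is at most

$$2\cdot4^{|V|w}\exp\big(-\gamma^2\Lambda w/(8\cdot4^{k})\big)+4^{k+1}/(\gamma^2\Lambda w).$$

This is $O(1/(\gamma^2\Lambda))$ once $\gamma^2\Lambda$ exceeds a constant, and otherwise the claim is trivial. Outside the failure event, $Z_1\ge\mathbb EZ_1-\gamma\mu/2$ and $Z_1=Z-Z_0\le\mathbb EZ_1+\gamma\mu$. □

## 3 ESTIMATING AGGREGATES ABOVE THE THRESHOLD

This section proves Theorem 1.2(a). We extract a forest from the fixed point, remove the incidences outside it one table at a time, and estimate the trees that remain. Throughout, $M$ denotes the scaled vector that is assumed admissible, and $q$ is its greatest fixed point. All entries of $q$ are positive.

### 3.1 Query Plan from the Fixed Point

Call an incidence *full* if $q_{i,x}=1$. Direct every other incidence as $i\to x$ if $r_{i,x}=q_{i,x}$, and as $x\to i$ otherwise. The head of an arrow is the *parent* of its tail. Define

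$$\pi_y=\prod_{j\to y}q_{j,y},\qquad L_i=M_i\prod_{y\to i}\pi_y,\qquad K_i=L_i\prod_{i\to x}q_{i,x}.$$

After making these definitions, give each table without a parent its own dummy parent attribute of size $1$.

**Lemma 3.1.** *The following hold.*

1. *Each node has at most one parent, and the arrows form a forest.*
2. *If $(i,z)$ is full, then $K_i\ge n_z$.*
3. *If $y\to i$, then every other table $j$ containing $y$ has $K_j>K_i$.*
4. *Every nonempty connected set of tables in the forest has $W(S)\ge1$.*
5. *Let $P_i$ consist of two copies of the subtree rooted at table $i$, joined at one copy of its parent. Every nonempty connected set in $P_i$ has $W(S)\ge K_i$.*

*Proof.* If $x\to i$, then $q_{i,x}<\prod_{j\ne i}q_{j,x}\le q_{j,x}$ for every other table $j$ containing $x$. So an attribute has at most one parent.

Suppose that $i\to x$ and $i\to y$. Multiply $q_{i,x}$ and $q_{i,y}$ by a factor slightly above $1$, keeping both below $1$. Then $r_{i,x}$ and $r_{i,y}$ grow by that factor. We obtain a larger subsolution, which is impossible.

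Similarly, on a directed cycle, multiply $q_{i,x}$ by such a factor for each arrow $i\to x$ of the cycle. Along $i\to x\to j\to y$, the value $\Phi_M(q)_{j,y}$ contains $q_{i,x}$ as a factor. We again obtain a larger subsolution. This proves part 1.

For $y\to i$ we now have $r_{i,y}=\pi_y$, since the other incidences at $y$ are full or point to $y$. The fixed point equations become

$$q_{i,x}=\frac{L_i}{n_x}\quad(i\to x),\qquad K_i\ge n_z\quad((i,z)\text{ full}),\qquad q_{i,y}=\frac{K_i}{n_y\pi_y}<\pi_y\quad(y\to i).\tag{2}$$

This gives part 2. If $y\to i$ and another table $j$ contains $y$, then either $(j,y)$ is full or $j\to y$. In both cases, (2) yields

$$K_j\ge n_yq_{j,y}^2\ge n_y\pi_y^2>K_i,\tag{3}$$

which is part 3.

Let $S$ be connected in the forest. We claim that $W(S)\ge L_j$ if $S$ has a unique highest table $j$. Indeed, $W(S)$ equals $M_j$ times one factor $W(S_{j'})/n_y$ for each $j'\in S$ with $j'\to y\to j$. Here $S_{j'}$ is the part of $S$ in the subtree of $j'$. By induction this factor is at least $q_{j',y}$, and the factors of $L_j$ that are missing are at most $1$.

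If $S$ has several highest tables, they share a parent $y$. The same computation gives $W(S)\ge n_y\pi_y$.

Admissibility gives $n_y\pi_y\ge1$. With (2), it also gives $L_j\ge1$. If $j$ has a real parent $x$, then $L_j=n_xq_{j,x}\ge1$. Otherwise $L_j=K_j$, and $j$ has either a full incidence or a child $y$. In the latter case $K_j=n_y\pi_yq_{j,y}\ge1$. This proves part 4.

By (3) and $L_j\ge K_j$, both lower bounds on $W(S)$ are at least $K_i$ inside the subtree of $i$. A connected set that meets both copies in $P_i$ has $W(S)\ge L_i^2/n_x\ge K_i$, where $x$ is the real or dummy parent. This proves part 5. □

**Verifying Table 2.** Suppose all domains have size $n$ and all sample sizes equal $M$. If $M\ge n$, then $q\equiv1$. If $M<n$, no incidence is full. By parts 1 and 4, admissibility then forces the incidence graph to be a tree and $n(M/n)^k\ge1$. Conversely, on a tree, $q_{i,x}=(M/n)^{s(i,x)}$ is a subsolution, where $s(i,x)$ counts the tables on $i$'s side of $x$.

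For the bipartite pattern, let $a$ and $b$ be the largest entries of $q$ at the large and the small attributes. Then $a\le(M/n)b$ and $b\le(M/n')a$. So admissibility needs $M^2\ge nn'$ and $n(M/n)^t\ge1$. Under these two conditions, it is certified by the subsolution equal to $\min\{1,M/n\}$ at large attributes and to $1$ at small ones.

### 3.2 Removing the Full Incidences of a Table

**Intuition.** A table may be sampled too sparsely to be reconstructed. Its self-join on the parent attribute can still identify a few test sets on the remaining attributes that capture its whole effect on the aggregate.

Let $Z\subseteq V$. A *box* is the indicator $\chi$ of a product set in $\mathrm{dom}(Z)$. For a function $T$ on $[n_x]\times\mathrm{dom}(Z)$, write $(T\chi)(v)=\mathbb E_zT(v,z)\chi(z)$. All inner products and norms refer to uniform probability measures.

**Lemma 3.2.** *Let $T$ take values in $[0,1]$. Let $\eta\in(0,1)$, $H=2/\eta^2$ and $\gamma=\eta^2/(1+H^2)^2$. Suppose $\langle T\chi,T\chi'\rangle$ is known within $\gamma$ for all boxes $\chi,\chi'$. Then we can find boxes $\chi_1,\dots,\chi_h$ with $h\le H$, and numbers $c_{\alpha\beta}\in[-1,1]$, such that*

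$$T'=\sum_{\alpha,\beta}c_{\alpha\beta}\,(T\chi_\alpha)\otimes\chi_\beta$$

*satisfies $\|(T-T')\chi\|\le2\eta$ for every box $\chi$.*

*Proof.* Start with an empty list of boxes. For the current list, let $\Gamma$ be its Gram matrix and put $(c_{\alpha\beta})=(\mathrm{Id}+\Gamma)^{-1}$. These entries are known and lie in $[-1,1]$. By the normal equations, the functions $u_\beta=\sum_\alpha c_{\alpha\beta}T\chi_\alpha$ minimize

$$\Big\|T-\sum_\beta u_\beta\otimes\chi_\beta\Big\|^2+\sum_\beta\|u_\beta\|^2.\tag{4}$$

For any box $\chi$,

$$(T-T')\chi=T\Big(\chi-\sum_{\alpha,\beta}c_{\alpha\beta}\langle\chi_\beta,\chi\rangle\chi_\alpha\Big).$$

The coefficients in parentheses have absolute sum at most $1+h^2$. While $h\le H$, we can therefore estimate $\|(T-T')\chi\|^2$ within $\eta^2$.

If all these estimates are at most $2\eta^2$, we stop, and the conclusion holds. Otherwise we append a box $\chi$ whose estimate is larger, so that $\|(T-T')\chi\|>\eta$. Giving it the function $u=(T-T')\chi/2$ lowers (4) by at least $\|(T-T')\chi\|^2/2>\eta^2/2$. The minimum of (4) starts at no more than $1$ and stays nonnegative. Hence $h\le H$ throughout. □

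### 3.3 Aggregate Error Estimation

*Proof of Theorem 1.2(a).* Process the tables in nonincreasing order of $K_i$. By Lemma 3.1(3), if $y\to i$, then all other tables containing $y$ are processed before $i$.

**States.** Let $Z_i$ be the set of attributes $z$ for which $(i,z)$ is full. A *state* assigns two boxes $\chi^{(i)},\psi^{(i)}$ on $\mathrm{dom}(Z_i)$ to each processed table $i$. For $z\in Z_i$, let $u_{i,z}$ be the indicator of the $z$-side of $\psi^{(i)}$. For the parent $x$ of $i$, let

$$u_{i,x}=T_i\chi^{(i)},\qquad T_i(t_x,t_{Z_i})=\mathbb E_{(t_y)_{y\to i}}\Big[R_i(t_{V_i})\prod_{y\to i}\ \prod_{j\ne i:\,y\in V_j}u_{j,y}(t_y)\Big].$$

All these functions take values in $[0,1]$. The *value* of the state is

$$\mathbb E_t\Big[\prod_{j\text{ unprocessed}}R_j(t_{V_j})\ \prod_{x}\ \prod_{j\text{ processed}}u_{j,x}(t_x)\Big].\tag{5}$$

Here $x$ ranges over the real and dummy attributes that are not children of processed tables, and the last product is over tables incident to $x$. The initial state has value $A/U$. The estimator stores only the boxes. It never needs to evaluate $T_i$.

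**One step.** Suppose we want the value of a state within $\delta$, and $i$ is the next table. Averaging over the children of $i$ turns (5) into $\mathbb E[T_i(t_x,t_{Z_i})F(t)]$, where $F$ is the product of the remaining factors. If $Z_i$ is empty, this is already the value of a state with $i$ processed.

Otherwise, expand the definition of $T_i$ down the forest. This shows that $\langle T_i\chi,T_i\chi'\rangle$ is the density of a known filter on $P_i$. By Lemma 3.1(2), there are at most $4^{|V|K_i}$ pairs of boxes. By Lemma 3.1(5), Lemma 2.2 applies with $w=K_i$ and supplies the input of Lemma 3.2. We apply that lemma with $\eta=\delta/4$ and obtain $T_i'$.

Fix all real attributes outside $V_i$. Because the join is linear, $F$ then becomes a product of $[0,1]$-valued functions of single attributes. It is therefore an average of functions $a(t_x)\chi(t_{Z_i})$, where $0\le a\le1$ and $\chi$ is a box. By the Cauchy–Schwarz inequality, replacing $T_i$ by $T_i'$ changes the value by at most $2\eta=\delta/2$.

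After the replacement, the value is $\sum_{\alpha,\beta}c_{\alpha\beta}v_{\alpha\beta}$. Here $v_{\alpha\beta}$ is the value of the state extended by $\chi^{(i)}=\chi_\alpha$ and $\psi^{(i)}=\chi_\beta$. We estimate each $v_{\alpha\beta}$ recursively within $\delta/(2H^2)$. The total error is at most $\delta$.

**Last step.** When all tables are processed, (5) is a product over the roots of the forest. Each factor is either known or is the density of a known filter on one tree. By Lemma 3.1(4), Lemma 2.2 applies with $w=1$. We estimate each factor within $\delta/(|V|+k)$ and clip it to $[0,1]$.

**Failure probability.** Start with $\delta=\varepsilon$. The recursion has $k+1$ levels. Hence the number of calls to Lemma 2.2, and every inverse accuracy, is $(2/\varepsilon)^{O(1)}$.

Use two fresh Poisson samples of size $\Lambda M_i$ per table at each level. The filters at a level depend only on samples from earlier levels, so Lemma 2.2 applies conditionally. For some $\Lambda=(2/\varepsilon)^{O(1)}$, all calls succeed with probability at least $2/3$. The median of $O(\log(2/p))$ independent runs fails with probability at most $p$. Lemma 2.1 provides all these samples when $C$ is large enough. □

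**Running Time.** Theorem 1.2 concerns sampling rates. In general, the search over boxes in Lemma 3.2 takes time exponential in the domain sizes.

If every table has at most two join attributes, the search can be made polynomial. Alon and Naor [19] maximize the absolute value of a bilinear form over pairs of sets, within a constant factor, in polynomial time.

- For $|Z_i|=1$, apply their algorithm to the estimate of $\langle(T-T')\chi,(T-T')\chi'\rangle$. If the value found exceeds $2\eta^2$, append both sets, since one of them has residual norm above $\eta$. Otherwise all residual norms are $O(\eta)$.
- For $|Z_i|=2$, the parent is a dummy, so $(T-T')\chi$ is a scalar. Its estimate from one copy of the table is bilinear in the two sides of $\chi$, and the same algorithm applies.

Only the constants change.

## 4 GROUP ERRORS BELOW THE THRESHOLD

This section proves Theorem 1.2(b). We construct an empty join and a large join that can be told apart only through certain configurations in the sample. We then use the fixed point to show that these configurations are unlikely to occur.

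Put $M_i'=C\lceil m_i/d_i\rceil M_i$, and let $q$ now be the greatest fixed point of $\Phi_{M'}$. Fix an attribute $x_0$ with

$$n_{x_0}\prod_iq_{i,x_0}<1.\tag{6}$$

Call $(i,x)$ *live* if $q_{i,x}<1$. By (6), $x_0$ has a live incidence. A table with a live incidence has $M_i'<D_i$. Otherwise, raising all its entries of $q$ to $1$ would give a larger subsolution.

### 4.1 Hard Databases

Let $b\in\{0,1\}$. Independently for each attribute $x$ and value $v\in[n_x]$, choose bits $\sigma_{i,x}(v)$ indexed by the live incidences at $x$. They are uniform subject to having sum $b$ modulo $2$ if $x=x_0$, and sum $0$ otherwise. Set

$$R_i(t)=\mathbf 1\Big[\sum_{x:\,(i,x)\text{ live}}\sigma_{i,x}(t_x)=0\pmod 2\Big].$$

Every key $t$ has $d_i$ rows of value $R_i(t)$, stored on $\lceil d_i/m_i\rceil$ pages of their own. The keys, row counts and layout are thus fixed. Only a Boolean filter column is random.

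If $b=1$, the $k$ parities sum to $1$ for every $t\in\mathrm{dom}(V)$, so $A=0$. If $b=0$, all bits at a given $t$ vanish with probability at least $2^{-|I|}$, so $\mathbb EA\ge2^{-|I|}U$. With $a=2^{-|I|-1}$, this gives $\mathbb P[A\ge aU]\ge a$.

Set $c=a/4$, and suppose that an estimator as in part (b) exists. The median of a constant number $\nu$ of independent runs then fails with probability at most $a/4$. It exceeds $aU/2$ with probability at least $3a/4$ when $b=0$, and at most $a/4$ when $b=1$. So it suffices to show that the two laws of $\nu$ independent block samples have total variation distance below $a/2$.

**Probes.** Write $C=4\nu\Lambda$, where $\Lambda\ge1$ is a large constant. Tables without live incidences carry no information. In any other table, the $\nu$ samples touch each key independently, with probability at most

$$\nu\theta_i\lceil d_i/m_i\rceil\le\frac{M_i'}{2\Lambda D_i}\le1-\exp\Big(-\frac{M_i'}{\Lambda D_i}\Big).$$

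The samples can therefore be simulated from a Poisson number of *probes*, with mean $M_i'/\Lambda$. A probe is an independent uniform key $t$ together with the bit $R_i(t)$. We work with probes from now on.

Given the probed keys, the observed parities are uniform on an affine space over $\mathbb F_2$. The spaces for $b=0$ and $b=1$ are translates of each other. If they differ, some set of probes has a total parity that is constant for each $b$ and changes with $b$.

For such a set and a value $v$ of an attribute $x$, consider the tables that are live at $x$. For each of them, count its probes in the set with $t_x=v$. The total parity is constant exactly when, for every $x$ and $v$,

$$\text{these counts are all even or all odd.}\tag{7}$$

It can change with $b$ only if they are all odd for some value of $x_0$.

### 4.2 Weights of Tree Diagrams

A *slot* is a pair $(\rho,x)$, where $\rho$ is a probe of table $i$ and $(i,x)$ is live. Its *size* is $n_x$. A *link* at $x$ is one of the following:

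- a *pair* of $x$-slots from the same table;
- a *complete link*, which has exactly one $x$-slot from each table that is live at $x$.

A *diagram* is a finite set of probes together with disjoint links. Slots in no link are *open*. The diagram *occurs* if the probes in each link agree on that link's attribute. We view a diagram as a bipartite graph on probes and links.

A set satisfying (7) gives an occurring diagram with no open slot. At each value, form one complete link if the counts are odd, and pair up the other slots. So the two laws agree unless there occurs a diagram with no open slot and with a complete link at $x_0$.

For a tree diagram $F$, let $i(\rho)$ be the table of probe $\rho$, and define

$$W'(F)=\prod_{\rho}M'_{i(\rho)}\prod_{\text{links }\ell\text{ at }y}n_y^{-(|\ell|-1)},$$

$$\mu(\rho,x)=\min\Big\{1,\ \frac{M'_{i(\rho)}}{n_x}\prod_{y\ne x}\ \prod_{\rho'\ne\rho\text{ linked to }\rho\text{ at }y}\mu(\rho',y)\Big\}.$$

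The recursion terminates because $F$ is a tree. A slot is *saturated* if $\mu=1$. If no linked slot is saturated, unrolling the recursion gives

$$\mu(\rho,z)=\min\{1,W'(F)/n_z\}\ \text{ for open slots},\qquad W'(F)=n_y\prod_{(\rho,y)\in\ell}\mu(\rho,y)\ \text{ for links }\ell\text{ at }y.\tag{8}$$

**Lemma 4.1.** *If every open slot of a tree diagram is saturated, then $\mu(\rho,x)\le q_{i(\rho),x}<1$ for all its slots. In particular, it has no open slot.*

*Proof.* Let $\bar q_{i,x}$ be the maximum of $q_{i,x}$ and of all $\mu(\rho,x)$ with $i(\rho)=i$. Fix a probe $\rho$ of table $i$ and an attribute $y\in V_i$. We claim that the factor which $y$ contributes to the recursion for $\mu(\rho,\cdot)$ is at most $r_{i,y}(\bar q)$.

- If $(i,y)$ is not live, or $(\rho,y)$ is open, then $\bar q_{i,y}=1$ and the factor is $1$.
- If $(\rho,y)$ is in a pair, the factor is at most $\bar q_{i,y}$.
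- If it is in a complete link, the factor is at most $\prod_{j\ne i}\bar q_{j,y}$, because incidences that are not live contribute $1$.

Hence $\mu(\rho,x)\le\Phi_{M'}(\bar q)_{i,x}$. Also $q\le\Phi_{M'}(\bar q)$ by monotonicity. So $\bar q$ is a subsolution, and therefore $\bar q\le q$. □

**Lemma 4.2.** *Suppose that all linked slots of a tree diagram have size at least $\tau$, and all open slots have size at most $\tau$. Then no slot of size at least $\tau$ is saturated.*

*Proof.* Let $\mathcal K$ be the class of tree diagrams with three properties:

1. All linked slots have size at least $\tau$.
2. Every open slot of size greater than $\tau$ is saturated.
3. Some open slot of size at least $\tau$ is saturated.

To *cut* at a saturated linked slot $(\rho,y)$, delete its link and keep the component of $\rho$. The slot becomes open and stays saturated. No value of $\mu$ decreases, since a factor of at most $1$ has been replaced by $1$. Thus cutting a diagram with properties 1 and 2 produces a member of $\mathcal K$ with fewer links.

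A counterexample to the lemma either lies in $\mathcal K$ or can be cut to a member of $\mathcal K$. Choose $F\in\mathcal K$ with the fewest links. It has no saturated linked slot, so (8) holds. By property 3, $W'(F)\ge\tau$. By (8), the open slots of size at most $\tau$ are saturated as well. So $F$ has an open slot and all its open slots are saturated, contradicting Lemma 4.1. □

### 4.3 Group Error Estimation

*Proof of Theorem 1.2(b).* Order the attributes $x_1,x_2,\dots$ by nonincreasing size. A diagram has *level $j$* if its linked slots are exactly its slots at $x_1,\dots,x_j$. Two bounds follow from Section 4.2.

**(i)** A level-$j$ tree $F$ with a slot at $x_{j+1}$ has $W'(F)<n_{x_{j+1}}$. This follows from Lemma 4.2 with $\tau=n_{x_{j+1}}$, together with (8).

**(ii)** A tree $F$ with no open slot and with a complete link at $x_0$ has $W'(F)<1$. This follows from Lemma 4.1, (8) and (6).

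There are at most $B^s$ shapes of tree diagrams with $s$ probes, for a constant $B$. Indeed, a shape is determined by the table of one root probe and by a depth-first list that marks each slot as open, paired, or in a complete link. The expected number of occurrences of a shape $F$ with $s$ probes is at most $\Lambda^{-s}W'(F)$. Put

$$\zeta=\sum_{s\ge1}s^2(B/\Lambda)^s,$$

which tends to $0$ as $\Lambda$ grows.

Level-$0$ diagrams have no links, and hence no cycles. Suppose all occurring level-$j$ diagrams are forests, but some occurring level-$(j+1)$ diagram has a cycle. Write $x=x_{j+1}$, and contract the level-$j$ components of that diagram.

We find a cyclic sequence of $h\ge1$ occurring level-$j$ trees with disjoint sets of probes. Each tree has two distinct marked $x$-slots. The second marked slot of each tree has the same value as the first marked slot of the next.

These $h$ equalities involve disjoint pairs of $x$-coordinates, which are independent of the coordinates $x_1,\dots,x_j$. They therefore hold with probability $n_x^{-h}$. By (i), the expected number of such sequences is at most

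$$\sum_{h\ge1}\Big(\sum_F|F|^2\,\Lambda^{-|F|}\,\frac{W'(F)}{n_x}\Big)^h\le\frac{\zeta}{1-\zeta}.$$

Here $F$ ranges over level-$j$ tree shapes with an $x$-slot, and $|F|$ is the number of probes.

Summing over $j$, all occurring diagrams with no open slot are forests, except with probability $|V|\zeta/(1-\zeta)$. By (ii), a tree with no open slot and with a complete link at $x_0$ occurs with probability at most $\zeta$. The total variation distance is therefore at most

$$|V|\frac{\zeta}{1-\zeta}+\zeta,$$

which is below $a/2$ for a large enough constant $\Lambda$. □

The proof allows any fixed number of independent samples. The lower bound therefore also covers a fixed number of pilot stages whose rates are chosen adaptively, subject to the caps $\theta_i$. In that case $C$ also depends on the number of stages.

## 5 RECONSTRUCTING SPARSE TABLES

This section treats data of any density and joins that need not be linear. We assume only that no $V_i$ is contained in another $V_j$. The estimator fits a bounded table to each sample and then runs the exact query on the fitted tables. We claim neither optimality in general nor polynomial running time.

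**Notation.** For $X\subseteq V$, define the subquery

$$J_X(R)=\sum_{t\in\mathrm{dom}(X)}\ \prod_{i:\,V_i\subseteq X}R_i(t_{V_i}).$$

Thus $J_\emptyset=1$ and $A=J_V\prod_id_i$. Let $\mathcal X$ be the family of sets reachable from $V$, including $V$, by two kinds of *reduction*:

- from $X$ to $X\setminus(V_i\setminus V_j)$, for distinct tables with $V_i,V_j\subseteq X$;
- from $X$ to $X\setminus V_i$, when $i$ is the only table with $V_i\subseteq X$.

Put $\Psi(R)=\sum_{X\in\mathcal X}\lambda^{|V\setminus X|}J_X(R)$, with $\lambda$ as below, and put $D=\max_iD_i$.

**Theorem 5.1.** *Suppose no $V_i$ is contained in another $V_j$. Let $\varepsilon,p\in(0,1/2]$ and, for a large enough constant $C$, let*

$$\lambda=\max\Big\{1,\ \frac{C\log(2D/p)}{\varepsilon^2}\max_i\frac{m_i}{d_i\theta_i}\Big\}.$$

*From the block samples we can compute tables $R'_i$ with entries in $[0,1]$ such that, on every database and with probability at least $1-p$,*

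$$|J_V(R')-J_V(R)|\le\varepsilon\min\{\Psi(R),\Psi(R')\}.$$

The relative error is thus $O(\varepsilon)$ whenever $J_V\ge\lambda^{|V\setminus X|}J_X$ for all $X\in\mathcal X$. Roughly, each attribute should have average fan-out at least $\lambda$. The bound $\varepsilon\Psi(R')$ can be computed from the sample.

*Proof.* Let $\eta=\varepsilon/(8k)$, $\beta=\max_im_i/(d_i\theta_i)$, $L=\ln(4k^2D/p)$ and $\tau=2\beta L/\eta$.

The *faces* of table $i$ are $\emptyset$ and the sets $V_i\cap V_j$ for $j\ne i$. A *test* chooses one or more faces $f$, with a nonempty set $S_f\subseteq\mathrm{dom}(f)$ for each. Its *length* is $\ell=\sum_f|S_f|$. Its *cylinder* is $Y=\{t:t_f\in S_f\text{ for all chosen }f\}$. Each table has at most $(kD)^\ell$ tests of length $\ell$.

Write $R_i(Y)=\sum_{t\in Y}R_i(t)$. Let $\hat R_i(Y)$ be the contribution of the sampled pages to this sum, divided by $\theta_i$. It is a sum of independent terms in $[0,\beta]$, with variance at most $\beta R_i(Y)$. By Bernstein's inequality,

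$$|\hat R_i(Y)-R_i(Y)|\le\eta R_i(Y)+\tau\ell\tag{9}$$

fails with probability at most $2\exp(-\ell L)$. So with probability at least $1-p$, it holds for all tables and all tests.

Let $R_i'$ be any $[0,1]$-valued table that satisfies all the inequalities (9) in place of $R_i$. On the event above, one exists, and

$$R_i'(Y)\le(1+3\eta)R_i(Y)+3\tau\ell.\tag{10}$$

The same holds with $R_i$ and $R_i'$ exchanged.

Now let two databases $H,H'$ with entries in $[0,1]$ differ only by exchanging $R_i$ and $R_i'$, in either direction. We claim that for $X\in\mathcal X$,

$$J_X(H')\le(1+3\eta)J_X(H)+3\tau\sum_{X'}J_{X'}(H),\tag{11}$$

where $X'$ ranges over the at most $k$ reductions of $X$ that use $i$ as their first table.

The claim is trivial unless $V_i\subseteq X$. We may assume that the other tables are Boolean, because rounding their entries independently preserves every $J_X$ in expectation. If $i$ is the only table inside $X$, apply (10) to the test with the empty face, and sum over $\mathrm{dom}(X\setminus V_i)$.

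Otherwise fix $s\in\mathrm{dom}(X\setminus V_i)$. For each other table $j$ inside $X$, put $f=V_i\cap V_j$ and $X'=X\setminus(V_i\setminus V_j)$. Let $S_f(s)$ be the set of $u\in\mathrm{dom}(f)$ such that $(s,u)$ satisfies all tables inside $X'$. Table $i$ is not among them, since $V_i\not\subseteq V_j$.

The resulting cylinder consists exactly of the keys that, together with $s$, satisfy all other tables inside $X$. Also $\sum_s|S_f(s)|=J_{X'}(H)$. Summing (10) over the $s$ with a nonempty cylinder proves (11).

Each reduction removes at least one attribute, and $\lambda\ge3\tau k2^{|V|}/\eta$ for large $C$. So (11) gives

$$\Psi(H')\le(1+4\eta)\Psi(H),\qquad J_V(H')-J_V(H)\le4\eta\Psi(H).$$

Pass from $R$ to $R'$ one table at a time. Since $(1+4\eta)^k\le2$, every intermediate database has $\Psi\le2\min\{\Psi(R),\Psi(R')\}$. The $k$ exchanges change $J_V$ by at most $8k\eta=\varepsilon$ times this minimum. □

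**Corollary 5.2.** *Consider `COUNT` over the $h$-clique join, $h\ge3$. Let the tables have at most $N$ rows each, no duplicate keys, and at most $m$ rows per page. A common rate*

$$\theta=O\big(m\,\varepsilon^{-2}\log(2D/p)/\sqrt N\big)$$

*gives error at most $\varepsilon N^{h/2}$ with probability at least $1-p$. For a small constant $\varepsilon$ and $p=1/3$, every estimator needs $\theta=\Omega(1/\sqrt N)$ in the worst case.*

*Proof.* For cliques, $\mathcal X$ contains no singleton. The AGM bound [20] states that a clique join on $j\ge2$ attributes, over tables with at most $N$ distinct rows, has at most $N^{j/2}$ rows. Hence $\Psi(R)\le(\sqrt N+\lambda)^h$. Apply Theorem 5.1 with accuracy $\varepsilon/2^h$, at a rate for which $\lambda\le\sqrt N$.

For the lower bound, apply Theorem 1.2(b) and Table 2 with domains of size $\lfloor\sqrt N\rfloor$. □

In comparison, take complete tables with one row per page. Their sampled join is empty with high probability whenever $\theta=o(N^{-1/(h-1)})$. For $h\ge4$ and polynomial-size domains, there is thus a polynomially wide range of rates at which the count can be estimated although the sample contains no clique.
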